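# Iterated Learning Beyond Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterated learning, each model is fitted to data generated by its predecessor. When the learners sample from their posterior, the chain of models converges to the prior. We treat learners that maximize the posterior, as regularized training does. We allow any $d$-dimensional exponential family and any log-concave prior $e^{-V}$ that vanishes at the boundary of the parameter space, if there is one. For every number $n$ of samples per generation, we prove that the chain is ergodic and that the stationary mean of $V-\min V$ is at most $4d$. We then prove that, as $n\to\infty$, the stationary law converges to the normalized *square* of the prior. Learners that sample from the $r$-th power of the posterior reach the power $2r/(r+1)$ of the prior. We need no smoothness of $V$ and no bound on the Fisher information. As a consequence, $N$ real observations, pooled with any amount of synthetic data, keep a recursively trained model within stationary mean Kullback–Leibler divergence $4d/N$ of the model fitted to the real data alone.

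## 1 Introduction

Learning from the output of an earlier learner is a basic model of language transmission. It also describes generative models trained on data that other generative models produced. Given a statistical model $\{p_\theta\}$ and a prior proportional to $e^{-V}$, generation $k$ draws $n$ observations from $p_{\theta_k}$, and generation $k+1$ infers its parameter from them. The problem is to determine the law of $\theta_k$ after many generations.

Griffiths and Kalish (2007) solved this problem for learners that draw $\theta_{k+1}$ from the posterior. The chain is then a Gibbs sampler, and its stationary law is the prior. Training, however, is usually an optimization:

$$\theta_{k+1}=\arg\min_\theta\Big\{-\sum_{i=1}^n\log p_\theta(X_i)+V(\theta)\Big\},\qquad X_1,\dots,X_n\sim p_{\theta_k}. \tag{1}$$

For these maximum a posteriori (MAP) learners, Griffiths and Kalish related the chain to the stochastic EM algorithm and left its stationary law undetermined in general. Kirby, Dowman and Griffiths (2007) interpolated between the two cases by raising the posterior to a power $r$. In their finite model, MAP learners amplify weak biases so much that the strength of the prior does not affect the outcome. Ren et al. (2024) studied such amplification in language models.

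The recursion (1) is also central to the study of model collapse. Without $V$, the fitted models degenerate (Shumailov et al. 2024; Alemohammad et al. 2024). A common remedy is to keep a real data set in every round, which amounts to taking its negative log-likelihood as $V$. Bertrand et al. (2024) prove local stability of this scheme when the real data form a large enough share of the training set. Vanishing shares have been analyzed for particular families, such as the Gaussian and the multinomial (Turgeman and Tirer 2026; Bakshi and Chakraborty 2026). They have also been analyzed in the different protocol where all past data accumulate (Dey and Donoho 2024; Barzilai and Shamir 2025).

Two instances of (1) are well understood. For multinomial data with a Dirichlet prior, it is a Wright–Fisher chain (Reali and Griffiths 2010), whose diffusion limit is classical. For Gaussian data with identity covariance, it is the proximal Langevin algorithm for the potential $2V$ with stepsize $1/(2n)$. That algorithm was analyzed by Bernton (2018) and, for potentials of polynomial growth, by Benko et al. (2025).

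For general exponential families, the closest work is that of Jangjoo, Marsili and Roudi (2025). They derive a large-sample diffusion approximation and conclude from it that a prior, or even one real observation, can prevent collapse. The exponent $2$ can be predicted from such an approximation, and we do not claim the prediction as new. The difficulty is that the approximation is valid only on compact parameter sets and for finite times. Collapse takes place outside every compact set, where the Fisher information degenerates and $n$ observations are too few for the central limit theorem. A statement about the stationary law requires control of the chain in that region.

## 2 Our Contribution

We give an estimate that holds at every parameter and for every sample size, and we use it to identify the limit of the stationary laws.

Theorem 5.1 shows that (1) has a unique stationary law $\mu_n$ and that

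$$\int (V-\min V)\,d\mu_n\le 4d\qquad\text{for all }n\ge1 .$$

The constant does not depend on the family, the prior or $n$, and it is optimal up to a factor of $8$. We are not aware of an earlier bound of this kind for general exponential families, even a heuristic one.

Theorem 5.4 shows that $\mu_n$ converges to the law with density proportional to $e^{-2V}$. For the learners of Kirby et al., the exponent is $2r/(r+1)$. In exponential families the strength of the prior therefore matters, and in the large-sample limit maximization exactly doubles it. Corollary 5.6 applies both theorems to model collapse, with no condition on the share of real data.

The proof splits each generation into a noise step and an implicit step, and compares the chain with its limit by optimal transport. This technique is due to Durmus, Majewski and Miasojedow (2019) and Bernton (2018), and its Bregman form to Ahn and Chewi (2021). As in Benko et al. (2025), the variational inequality of the implicit step and a moment bound take the place of a Lipschitz gradient.

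These analyses use Brownian noise, whereas our noise may be discrete and arbitrarily far from Gaussian. The usual Bregman Lyapunov function then increases by the log-likelihood gained in refitting, and this gain has no universal bound. For one observation from a von Mises law, for example, the maximal gain is infinite. Our main tool is a correction to the Lyapunov function, built from a maximum-entropy perturbation of the data, that cancels the gain up to $O(d)$.

## 3 Description of our setting

We identify an observation with its sufficient statistic. Given a measure $\lambda$ on $\mathbb R^d$, let

$$A(\theta)=\log\int e^{\langle\theta,x\rangle}\lambda(dx),\qquad \Theta=\operatorname{int}\{A<\infty\},\qquad P_\theta(dx)=e^{\langle\theta,x\rangle-A(\theta)}\lambda(dx).$$

We write $\mathcal M$ for the closed convex hull of the support of $\lambda$, and $J=\nabla^2A$ for the Fisher information. The convex conjugate of $f$ is $f^*$, its domain is $\operatorname{dom}f=\{f<\infty\}$, and $\mu(f)=\int f\,d\mu$. The symbol $\Rightarrow$ denotes weak convergence, and $G,G'$ are independent standard Gaussian vectors in $\mathbb R^d$.

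We make two assumptions.

**(A)** The set $\Theta$ is nonempty, and $\lambda$ is not concentrated on a hyperplane.

**(V)** The function $V:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous, $0<\int e^{-V}<\infty$, and $\operatorname{dom}V\subset\Theta$.

We put $D=\operatorname{int}\operatorname{dom}V$. Some comments on the assumptions follow.

*(i)* Assumption **(A)** only excludes empty or redundant parametrizations. It implies that $J\succ0$ and that $\nabla A$ is a diffeomorphism of $\Theta$ onto its image.

*(ii)* If $\Theta=\mathbb R^d$, as for all models with bounded statistics, then **(V)** holds for every log-concave prior density. This includes weight decay, the Lasso and convex constraints. Otherwise, **(V)** also requires the prior density to vanish at $\partial\Theta$.

*(iii)* The sublevel sets of $V$ are compact subsets of $\Theta$. Let $\theta_*$ minimize $V$. In Proposition 5.3 and in the proofs, we replace $\lambda$ by $P_{\theta_*}$ and subtract a constant from $V$. Then $\theta_*=0$, $A(0)=V(0)=0$, $V\ge0$, and $A^*(\nabla A(\theta))=\mathrm{KL}(P_\theta|P_0)\ge0$.

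*(iv)* Densities of parameters are taken with respect to Lebesgue measure in the natural parameter $\theta$.

We use three standard facts; see Barndorff-Nielsen (1978, Chapter 9) and Rockafellar (1970).

**(F1)** We have $\operatorname{int}\mathcal M\subset\operatorname{dom}A^*\subset\mathcal M$. If $\{A<\infty\}$ is open, then $\nabla A$ maps it bijectively onto $\operatorname{int}\mathcal M$.

**(F2)** Let $f$ be convex and lower semicontinuous, with a domain of nonempty interior. Then the following are equivalent: $\int e^{-f}<\infty$; $f\ge c|\cdot|-C$ for some $c,C>0$; $0\in\operatorname{int}\operatorname{dom}f^*$.

**(F3)** Suppose that lower semicontinuous convex functions $f_n:\mathbb R^d\to(-\infty,\infty]$ converge pointwise to a strictly convex quadratic polynomial $f$. Then the convergence is locally uniform, and by convexity $f_n\ge|\cdot|-C$ for large $n$. Hence the minima and minimizers converge, and $e^{-f_n}\to e^{-f}$ in $L^1$.

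## 4 Iterated Learning Algorithm

The likelihood of $n$ observations depends only on their sum $s\in n\mathcal M$. We denote the log-likelihood and the expected sum by

$$\ell_s(\theta)=\langle s,\theta\rangle-nA(\theta),\qquad m(\theta)=n\nabla A(\theta).$$

**Algorithm 1** (Iterated learning with exponent $r\in(0,\infty]$).

> **Initialize:** choose $\theta_0\in\operatorname{dom}V$.
>
> **For** $k=0,1,\dots$
>
> *Step 1:* Draw $n$ independent observations from $P_{\theta_k}$, and let $S_{k+1}$ be their sum.
>
> *Step 2:* If $r=\infty$, let $\theta_{k+1}$ maximize $\ell_{S_{k+1}}-V$. Otherwise, draw $\theta_{k+1}$ from the density proportional to $\exp\{r(\ell_{S_{k+1}}-V)\}$.

Step 2 is well defined by Lemma A.2. The case $r=1$ is posterior sampling, and $r=\infty$ is (1). With the convention $1/\infty=0$, define

$$\gamma=\frac{2}{1+1/r},\qquad \pi(d\theta)=\frac{e^{-\gamma V(\theta)}}{Z}\,d\theta,\qquad c_r=\Big(4+\frac2r\Big)d,$$

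where $Z$ is the normalizing constant.

When we consider a single generation, $\theta$ is the current parameter, $S$ is the sum drawn in Step 1, and $\theta'$ is the output of Step 2. We then abbreviate $m=m(\theta)$ and $m'=m(\theta')$, and write $\mathbb E_\theta$ for the expectation.

## 5 Theoretical results

We first bound the mean of $V$ along the chain. We then state a one-step inequality and deduce the limit law from it.

**Theorem 5.1 (Moment bound).** *Suppose that **(A)** and **(V)** hold, and let $n\ge1$ and $r\in(0,\infty]$. Algorithm 1 has a unique stationary law $\mu_n$. For every $\theta_0$, the law of $\theta_k$ converges to $\mu_n$ in total variation, and*

$$\mu_n(V)-\min V\le c_r .$$

*Moreover, there is $\Delta_n(\theta_0)<\infty$ such that for all $K\ge1$*

$$\frac1K\sum_{k=1}^K\mathbb E V(\theta_k)-\min V\le c_r+\frac{\Delta_n(\theta_0)}K . \tag{2}$$

*For fixed $\theta_0\in D$, we have $\Delta_n(\theta_0)=n\,\mathrm{KL}(P_{\theta_0}|P_{\theta_*})+d\log n+O(1)$ as $n\to\infty$.*

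The proof is in Appendix B.

**Remark 5.2.** If $\Theta=\mathbb R^d$ and $V$ is a norm, Theorem 5.4 gives $\mu_n(V)\to d/\gamma\ge c_r/8$. Thus $c_r$ is optimal up to a factor of $8$ for every $r$.

Call a convex function $\varphi\in C^2(\mathbb R^d)$ *admissible* if $\nabla\varphi$ takes values in a compact convex set $\mathcal C$, where either $\mathcal C\subset D$ or $\mathcal C=\{0\}$. We associate with it the vector field

$$T=\nabla\varphi\circ\nabla A,\qquad \operatorname{div}T=\operatorname{tr}\big(J\,\nabla^2\varphi(\nabla A)\big)\ge0 .$$

**Proposition 5.3.** *Suppose that **(A)** and **(V)** hold. There are functions $U_n:\operatorname{dom}V\to\mathbb R$ and a constant $c_V$, depending only on $V$, such that*

$$U_n\ge nA^*(\nabla A)-c_V,\qquad U_n(\theta)=nA^*(\nabla A(\theta))+d\log n+O(1)\quad\text{for each fixed }\theta\in D. \tag{3}$$

*For every admissible $\varphi$, the function $U_n^\varphi=U_n-n\varphi(\nabla A)$ is bounded below by $-C_\varphi n$ for some constant $C_\varphi$, and*

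$$\mathbb E_\theta\big[U_n^\varphi(\theta')+V(\theta')\big]\le U_n^\varphi(\theta)+\mathcal E_n^\varphi(\theta),\qquad\theta\in\operatorname{dom}V. \tag{4}$$

*The error term has the following properties.*

*(i) For all $n$, we have $\mathcal E_n^\varphi\le c_r+\max_{\mathcal C}V$.*

*(ii) If $\vartheta_n,\vartheta\in\operatorname{dom}V$ and $\vartheta_n\to\vartheta$, then $\limsup_n\mathcal E_n^\varphi(\vartheta_n)\le\mathcal E^\varphi(\vartheta)$, where*

$$\mathcal E^\varphi=\begin{cases}V(T)+\frac1\gamma\,(d-\operatorname{div}T)&\text{on }D,\\[2pt] V(T)+c_r-\frac12\operatorname{div}T&\text{on }\operatorname{dom}V\setminus D.\end{cases}$$

This is also proved in Appendix B. To describe finitely many generations, we use the averaged laws

$$\bar\mu_{n,K}=\frac1K\sum_{k=0}^{K-1}\operatorname{Law}(\theta_k).$$

**Theorem 5.4 (Limit law).** *Suppose that **(A)** and **(V)** hold, and let $r\in(0,\infty]$. As $n\to\infty$,*

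$$W_1(\mu_n,\pi)\to0\qquad\text{and}\qquad\mu_n(V)\to\pi(V),$$

*where $W_1$ is the 1-Wasserstein distance. The same holds for $\bar\mu_{n,K_n}$ in place of $\mu_n$, provided that $\theta_0\in D$ is fixed and $K_n/n\to\infty$.*

*Proof.* We first treat $\bar\mu_n=\bar\mu_{n,K_n}$.

**Step 1. An inequality for limit points.** By (2), the sequence $\bar\mu_n(V)$ is bounded. Every subsequence therefore has a further subsequence along which $\bar\mu_n\Rightarrow\mu$ and $\bar\mu_n(V)\to v$. Lower semicontinuity gives $\mu(V)\le v<\infty$, so $\mu(\operatorname{dom}V)=1$. We will show that $\mu=\pi$ and $v=\mu(V)$.

Summing (4) over the generations and using (3), we get

$$\bar\mu_n(V)\le\bar\mu_n(\mathcal E_n^\varphi)+O(n/K_n).$$

By Skorokhod's representation, properties *(i)* and *(ii)*, and Fatou's lemma,

$$v\le\mu(\mathcal E^\varphi)\qquad\text{for every admissible }\varphi. \tag{5}$$

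**Step 2. Choice of $\varphi$.** Fix $\sigma>0$ and a compact convex set $\mathcal C\subset D$ with nonempty interior. Let $\nu=Z_{\mathcal C}^{-1}e^{-\gamma V}\mathbf 1_{\mathcal C}$ be the density of $\pi$ conditioned on $\mathcal C$. Take $\vartheta\sim\mu$ independent of $G$. Let $\rho$ be the law of $\nabla A(\vartheta)$, and let $\rho_\sigma>0$ be the density of $Y=\nabla A(\vartheta)+\sigma G$.

By the Brenier–McCann theorem, which requires no moment condition (McCann 1995), there is a convex $\psi$ with $\nabla\psi(Y)\sim\nu$. Since $\nabla\psi\in\mathcal C$ almost everywhere, $\psi$ is finite and Lipschitz. Its Alexandrov Hessian satisfies the Monge–Ampère equation $\rho_\sigma=\nu(\nabla\psi)\det\nabla^2\psi$ almost everywhere (McCann 1997).

Set $\varphi(x)=\mathbb E\,\psi(x+\sigma G)$, which is admissible, and put

$$Q=J(\vartheta)\nabla^2\psi(Y),\qquad p_\sigma=\rho_\sigma(Y)\det J(\vartheta).$$

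The matrix $Q$ has nonnegative eigenvalues, and

$$\mu(V(T))\le\mathbb E\,V(\nabla\psi(Y)),\qquad \mu(\operatorname{div}T)\ge\mathbb E\operatorname{tr}Q,\qquad \det Q=Z_{\mathcal C}\,p_\sigma\, e^{\gamma V(\nabla\psi(Y))}. \tag{6}$$

The first relation is Jensen's inequality. The second holds because the distributional Hessian of a convex function dominates its Alexandrov Hessian. The third is the Monge–Ampère equation.

**Step 3. Absolute continuity of $\mu$.** Since $d/\gamma\le c_r$ and $1/\gamma\ge1/2$, we have $\mathcal E^\varphi\le\max_{\mathcal C}V+c_r-\frac12\operatorname{div}T$ on all of $\operatorname{dom}V$. Thus (5), (6) and the AM–GM inequality give

$$d\,\mathbb E\,(Z_{\mathcal C}\,p_\sigma)^{1/d}\le\mathbb E\operatorname{tr}Q\le2\big(c_r+\max\nolimits_{\mathcal C}V\big).$$

For almost every $x$ with respect to the singular part of $\rho$, we have $\sigma^{-d}\rho(B(x,\sigma))\to\infty$ as $\sigma\to0$ (Rudin 1987, Theorem 7.15). At such a point, $\rho_\sigma(x+\sigma g)\to\infty$ for every $g$. By Fatou's lemma, the singular part is zero.

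It follows that $\mu$ has the density $p=\rho(\nabla A)\det J$, where $\rho$ now also denotes the density of $\rho$. In particular, $\mu(D)=1$. The Lebesgue differentiation theorem gives $\liminf_{\sigma\to0}p_\sigma\ge p(\vartheta)$ almost surely.

**Step 4. Identification of $\mu$.** We now use (5), (6) and the two bounds $\operatorname{tr}Q\ge d+\log\det Q$ and $\operatorname{tr}Q\ge0$. They yield

$$\gamma v\le\mathbb E\big[\gamma V(\nabla\psi(Y))+d-\operatorname{tr}Q\big]\le\mathbb E\min\big\{-\log(Z_{\mathcal C}\,p_\sigma),\ d+\gamma\max\nolimits_{\mathcal C}V\big\}.$$

Let $\sigma\to0$, apply Fatou's lemma, and subtract $\gamma\mu(V)$. We obtain

$$0\le\gamma\,(v-\mu(V))\le\mathbb E\log\frac{e^{-\gamma V(\vartheta)}}{Z_{\mathcal C}\,p(\vartheta)}=\log\frac Z{Z_{\mathcal C}}-\mathrm{KL}(\mu|\pi).$$

Letting $\mathcal C$ increase to $D$ gives $\mu=\pi$ and $v=\pi(V)$.

**Step 5. Conclusion.** We have proved that $\bar\mu_n\Rightarrow\pi$ and $\bar\mu_n(V)\to\pi(V)$. By Theorem 5.1 and lower semicontinuity, we can choose $K_n\ge n^2$ so large that

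$$\|\bar\mu_n-\mu_n\|_{TV}\le1/n\qquad\text{and}\qquad\mu_n(V)\le\bar\mu_n(V)+1/n.$$

Both limits therefore hold for $\mu_n$ too. Since $V\ge0$ is continuous $\pi$-almost everywhere, it is uniformly integrable along either sequence. By **(F2)**, so is $|\theta|$, and convergence in $W_1$ follows. ∎

**Remark 5.5.** The time scale $n$ cannot be shortened. For fixed $\theta_0\in D$, take $\varphi=\langle\theta_0,\cdot\rangle$ in (3) and (4). This gives

$$n\,\mathbb E\,\mathrm{KL}(P_{\theta_k}|P_{\theta_0})\le k\,(c_r+V(\theta_0)-\min V)+d\log n+O(1).$$

After $o(n)$ generations, the model is therefore still close to its initial value.

We turn to recursive training with a retained real data set.

**Corollary 5.6.** *Suppose that **(A)** holds and that $\{A<\infty\}$ is open. Fix $N$ real observations whose mean $\bar x$ lies in $\operatorname{int}\mathcal M$, which means that their maximum likelihood estimator $\hat\theta$ exists. In each generation, fit the model by maximum likelihood to these $N$ observations together with $n$ new observations from the previous model. Then the following hold.*

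*(i) For every $n\ge1$, the chain converges to a unique stationary law $\mu_n$, and*

$$\int\mathrm{KL}(P_{\hat\theta}|P_\theta)\,\mu_n(d\theta)\le\frac{4d}N .$$

*(ii) As $n\to\infty$, the law $\mu_n$ converges in $W_1$ to the law $\pi$ whose density is proportional to the squared likelihood of the real data.*

*(iii) Suppose that the real data are independent draws from $P_{\theta^\circ}$ and that, given these data, $\vartheta\sim\pi$. Then, as $N\to\infty$,*

$$\sqrt N(\vartheta-\theta^\circ)\Rightarrow\mathcal N\big(0,\tfrac32J(\theta^\circ)^{-1}\big).$$

*Proof.* By **(F1)** and **(F2)**, the function $V=N(A-\langle\bar x,\cdot\rangle)$ satisfies **(V)**. Since $\nabla A(\hat\theta)=\bar x$, we have $V(\theta)-\min V=N\,\mathrm{KL}(P_{\hat\theta}|P_\theta)$. Claims *(i)* and *(ii)* are Theorems 5.1 and 5.4 with $r=\infty$.

In *(iii)*, the estimator exists with probability tending to one. The density of $v=\sqrt N(\vartheta-\theta^\circ)$ is log-concave. Whenever $\sqrt N(\bar x-\nabla A(\theta^\circ))\to z$, its logarithm converges, up to an additive constant, to $2\langle z,v\rangle-\langle v,Jv\rangle$, where $J=J(\theta^\circ)$. By **(F3)** and the central limit theorem, $v\Rightarrow J^{-1/2}(G+G'/\sqrt2)$. ∎

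In this limit, synthetic data multiply the asymptotic covariance of the estimator by exactly $3/2$, although the share of real data has gone to zero.

**Remark 5.7.** Theorem 5.4 gives no rate, and no single polynomial rate holds under **(V)**. Take Bernoulli data, $r=\infty$ and $V=\varepsilon|\theta|$ with $0<\varepsilon<1$. The optimality condition in Step 2 forces $|\theta_k|\le\log(n/\varepsilon)$ for $k\ge1$. Hence $W_1(\mu_n,\pi)\ge(\varepsilon/n)^{2\varepsilon}/(2\varepsilon)$.

## 6 Examples

### Example 1: Gaussian Variance

Let the model be $\mathcal N(0,1/\theta)$. Without real data, the fitted variance tends to zero. Now retain a single real observation $x\ne0$, so that $V(\theta)=\frac12(x^2\theta-\log\theta)$. The chain is then ergodic for every $n$, and its stationary law converges to the Gamma law with density $x^4\theta e^{-x^2\theta}$. For Gaussians in $\mathbb R^p$ with unknown mean and covariance, Corollary 5.6 applies as soon as $p+1$ affinely independent real points are retained.

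### Example 2: Log-Linear Models

For an Ising model, or any log-linear model on a finite set, we have $\Theta=\mathbb R^d$. With weight decay $V=\frac\kappa2|\theta|^2$, the stationary law of MAP learners satisfies $\mu_n(|\cdot|^2)\le8d/\kappa$ for all $n$ and converges to $\mathcal N(0,(2\kappa)^{-1}I)$. With $V=\kappa\|\theta\|_1$, the limit has independent Laplace coordinates of rate $2\kappa$. Neither limit depends on the features of the model.

### Example 3: Self-Training in Logistic Regression

Fix unlabeled inputs $w_1,\dots,w_L$ that span $\mathbb R^d$. Each generation samples their labels $y_i$ from the current model. It then minimizes the logistic loss on these labels plus $N\widehat R$, where $\widehat R$ is a finite, convex, coercive regularized risk on $N$ real examples.

The statistic $\sum_iy_iw_i$ follows an exponential family with $A(\theta)=\sum_i\log(1+e^{\langle\theta,w_i\rangle})$. Theorem 5.1 with $n=1$ gives $\mu_1(\widehat R)-\min\widehat R\le4d/N$, whatever the number, norms and distribution of the unlabeled inputs.

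### Conclusion

Under **(A)** and **(V)**, iterated MAP learning is stable at every sample size, and its large-sample equilibrium is the square of the prior. Priors that are not log-concave and models outside exponential families, including finite hypothesis classes, are not covered by our arguments.

# Appendix

## A Auxiliary results

Throughout the appendix, **(A)** and **(V)** hold with the normalization of Section 3. The first lemma is a known integration-by-parts inequality; compare Cordero-Erausquin and Klartag (2015). We include a proof that allows the density to jump at the boundary of its support.

**Lemma A.1.** *Let $W$ be convex and lower semicontinuous with $0<\int e^{-W}<\infty$, and let $Y$ have density proportional to $e^{-W}$. For every $z\in\operatorname{dom}W$, the variable $\langle\nabla W(Y),Y-z\rangle$ is bounded below and has mean at most $d$.*

*Proof.* For $t\in(0,1)$, let $Y_t=z+t(Y-z)$. A change of variables gives $\mathbb E\,e^{W(Y)-W(Y_t)}\le t^{-d}$. By Jensen's inequality,

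$$\mathbb E\,\frac{W(Y)-W(Y_t)}{1-t}\le\frac{-d\log t}{1-t}.$$

By convexity, the quotient is at least $\inf W-W(z)$, and it increases almost surely to $\langle\nabla W(Y),Y-z\rangle$ as $t\uparrow1$. Monotone convergence finishes the proof. ∎

The next lemma is the variational inequality of the learning step. For $\theta,b\in\operatorname{dom}V$, put

$$\Xi_s(\theta,b)=\langle m(\theta)-s,\theta-b\rangle+V(\theta)-V(b).$$

**Lemma A.2.** *For every $t>0$,*

$$n\mathcal M+t\operatorname{int}\operatorname{dom}V^*\subset\operatorname{int}\operatorname{dom}(nA+tV)^* . \tag{7}$$

*Step 2 of Algorithm 1 is well defined for each input $s\in n\mathcal M$. If $\theta'$ is its output and $b\in\operatorname{dom}V$, then $\Xi_s(\theta',b)$ is integrable and $\mathbb E\,\Xi_s(\theta',b)\le d/r$.*

*Proof.* The definition of the conjugate gives

$$(nA+tV)^*(nx+tw)\le nA^*(x)+tV^*(w). \tag{8}$$

Hence $\operatorname{dom}(nA+tV)^*$ contains the open set $n\operatorname{dom}A^*+t\operatorname{int}\operatorname{dom}V^*$. This set is unchanged when $\operatorname{dom}A^*$ is replaced by its closure $\mathcal M$, which proves (7).

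By **(F2)**, we have $0\in\operatorname{int}\operatorname{dom}V^*$. Thus (7) with $t=1$ and **(F2)** show that $W_s=V-\ell_s$ grows at least linearly. This function is also lower semicontinuous and strictly convex on its domain, so Step 2 is well defined.

If $r=\infty$, optimality gives $s-m(\theta')\in\partial V(\theta')$, and therefore $\Xi_s(\theta',b)\le0$. If $r<\infty$, convexity of $A$ and $V$ gives, almost surely,

$$W_s(\theta')-W_s(b)\le\Xi_s(\theta',b)\le\langle\nabla W_s(\theta'),\theta'-b\rangle .$$

We conclude by applying Lemma A.1 to $rW_s$. ∎

We now construct the Lyapunov function. Let

$$F=\big(nA+\tfrac12V\big)^*,\qquad O=\operatorname{int}\operatorname{dom}F .$$

By (7), we have $n\mathcal M\subset O$. For $y\in O$, the function $\ell_y-\frac12V$ has a unique maximizer $u(y)\in\operatorname{dom}V$, and $\nabla F(y)=u(y)$. Define

$$\Lambda(a)=\log\int e^{\frac12(\langle a,y\rangle-F(y))}\,dy .$$

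Since $F^*=nA+\frac12V$, fact **(F2)** shows that $\Lambda$ is finite exactly on the open set $D$. We apply **(F1)** to the exponential family with base measure $e^{-F/2}dy$. It follows that, for each $s\in O$, there is a unique $a(s)\in D$ such that the density

$$q_s(y)=\exp\big\{\tfrac12(\langle a(s),y\rangle-F(y))-\Lambda(a(s))\big\}$$

has mean $s$. The point $a(s)$ attains the minimum in

$$H(s)=\min_a\big\{\Lambda(a)-\tfrac12\langle a,s\rangle\big\}.$$

Substituting the densities gives, for $s,s'\in O$,

$$\mathrm{KL}(q_{s'}|q_s)=H(s)-H(s')-\tfrac12\langle a(s),s'-s\rangle\ge0. \tag{9}$$

The Lyapunov function is

$$U_n(\theta)=2\,\ell_{m(\theta)}(\theta)+2H(m(\theta)). \tag{10}$$

Note that $\ell_{m(\theta)}(\theta)=nA^*(\nabla A(\theta))$.

A draw from $q_s$ is a perturbed version of the data $s$. The following lemma says that a parameter fitted to the perturbed data still explains the original data well.

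**Lemma A.3.** *If $s\in n\mathcal M$ and $Y\sim q_s$, then*

$$\mathbb E\,\ell_s(u(Y))\ge F(s)+\tfrac12V(a(s))-2d .$$

*Proof.* Write $a=a(s)$ and $u=u(Y)$. Choose $w\in\partial V(a)$ and $t\in(0,1)$. Then $tw\in\operatorname{int}\operatorname{dom}V^*$, so $z=s+\frac t2w$ belongs to $O$ by (7). Since $V\ge0$, we have

$$V(u)\ge tV(u)\ge tV(a)+t\langle w,u-a\rangle.$$

Therefore

$$\begin{aligned}\ell_s(u)&=F(Y)-\langle u,Y-s\rangle+\tfrac12V(u)\\&\ge F(Y)-\langle a,Y-s\rangle-\langle u-a,Y-z\rangle+\tfrac t2V(a).\end{aligned}$$

We have $\mathbb EY=s$, and hence $\mathbb EF(Y)\ge F(s)$. Lemma A.1 for $W=\frac12(F-\langle a,\cdot\rangle)$ gives $\mathbb E\langle u-a,Y-z\rangle\le2d$. It remains to take expectations and let $t\uparrow1$. ∎

For a single generation $(\theta,S,\theta')$, define the corrected likelihood gain

$$\begin{aligned}R={}&2\big[\ell_S(\theta')-\ell_S(\theta)\big]+2\big[H(m')-H(m)\big]\\&+\langle a(S),m'-S\rangle+\langle a(m),S-m\rangle+V(a(S))-V(\theta').\end{aligned} \tag{11}$$

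It satisfies a bound that is uniform in the family, the prior, the parameter and the sample size.

**Lemma A.4.** *For every $n\ge1$ and $\theta\in\operatorname{dom}V$, we have $\mathbb E_\theta\,e^{R/2}\le e^{2d}$. In particular, $\mathbb E_\theta R\le4d$.*

*Proof.* The definition of $F$ gives $\ell_S(\theta')-\frac12V(\theta')\le F(S)$. By (9), we have $H(m')+\frac12\langle a(S),m'-S\rangle\le H(S)$. Inserting both bounds into (11) and using (9) again, we get

$$\tfrac12R\le F(S)+\tfrac12V(a(S))-\ell_S(\theta)-\mathrm{KL}(q_S|q_m).$$

Given $S$, draw $Y\sim q_S$, and set

$$L=\ell_S(u(Y))-\ell_S(\theta)-\log\frac{q_S(Y)}{q_m(Y)} .$$

By Lemma A.3, we have $\frac12R-2d\le\mathbb E[L\mid S]$.

We finish with the Donsker–Varadhan change of measure. For each fixed $u\in\Theta$, the likelihood ratio $e^{\ell_S(u)-\ell_S(\theta)}$ has mean one. Jensen's inequality and Tonelli's theorem therefore give

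$$\mathbb E_\theta\,e^{R/2-2d}\le\mathbb E_\theta\,e^{L}=\int_O q_m(y)\,\mathbb E_\theta\big[e^{\ell_S(u(y))-\ell_S(\theta)}\big]\,dy=1 .$$

The bound on $\mathbb E_\theta R$ follows from Jensen's inequality. ∎

The last lemma gives the exact behavior of $R$ in the interior of the domain.

**Lemma A.5.** *Let $\vartheta_n\to\vartheta$, with all points in $\operatorname{dom}V$, and write $J=J(\vartheta)$. Run one generation from $\vartheta_n$ with sample size $n$. Then $(S-m)/\sqrt n\Rightarrow J^{1/2}G$. If $\vartheta\in D$, then jointly with this convergence*

$$\frac{m'-S}{\sqrt n}\Rightarrow\frac{J^{1/2}G'}{\sqrt r},\qquad R\Rightarrow\frac12|G|^2-\frac3{2r}|G'|^2,$$

*and $2H(m)=-\ell_m(\vartheta_n)+d\log n+O(1)$.*

*Proof.* The logarithmic moment generating function of $(S-m)/\sqrt n$ is

$$v\mapsto n\Big[A\big(\vartheta_n+\tfrac v{\sqrt n}\big)-A(\vartheta_n)-\big\langle\nabla A(\vartheta_n),\tfrac v{\sqrt n}\big\rangle\Big].$$

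It converges to $\frac12\langle v,Jv\rangle$, which proves the first claim.

Now let $\vartheta\in D$. Take a deterministic sequence $z_n\to z$ and put $s_n=m+\sqrt n\,z_n$. Since $V$ is continuous on $D$, we have, locally uniformly in $v$,

$$\ell_{s_n}\big(\vartheta_n+\tfrac v{\sqrt n}\big)-\ell_{s_n}(\vartheta_n)\to\langle z,v\rangle-\tfrac12\langle v,Jv\rangle,\qquad V\big(\vartheta_n+\tfrac v{\sqrt n}\big)\to V(\vartheta). \tag{12}$$

Maximizing over $v$ and using **(F3)**, we find that for every $y$

$$f_n(y):=F(m+\sqrt n\,y)-\ell_{m+\sqrt ny}(\vartheta_n)\to\tfrac12\langle y,J^{-1}y\rangle-\tfrac12V(\vartheta).$$

For $a=\vartheta_n+b/\sqrt n$, a change of variables gives

$$\Lambda(a)-\tfrac12\langle a,s_n\rangle=\tfrac d2\log n-\tfrac12\ell_{s_n}(\vartheta_n)+\log\int e^{\frac12(\langle b,y-z_n\rangle-f_n(y))}dy .$$

The last term is convex in $b$. By **(F3)**, it converges pointwise to $c(\vartheta)+\frac14\langle b,Jb\rangle-\frac12\langle b,z\rangle$, where $c(\vartheta)$ depends on neither $b$ nor $z$. We apply **(F3)** once more, now to the minimization over $b$. The case $z_n=0$ gives the claimed expansion of $H(m)$. For general $s_n\in n\mathcal M$, we obtain

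$$\sqrt n\,(a(s_n)-\vartheta_n)\to J^{-1}z,\qquad 2[H(s_n)-H(m)]+\langle\vartheta_n,s_n-m\rangle\to-\tfrac12\langle z,J^{-1}z\rangle. \tag{13}$$

By (12) and **(F3)**, the law of $\sqrt n(\theta'-\vartheta_n)$ on input $s_n$ converges to $\mathcal N(J^{-1}z,J^{-1}/r)$, which is a point mass when $r=\infty$. Together with the first claim, this gives

$$\Big(J^{-1/2}\frac{S-m}{\sqrt n},\ \sqrt n\,J^{1/2}(\theta'-\vartheta_n)\Big)\Rightarrow(G,\widetilde G),\qquad\widetilde G=G+\frac{G'}{\sqrt r}.$$

Taylor's formula yields $(m'-m)/\sqrt n\Rightarrow J^{1/2}\widetilde G$ jointly with this limit, and hence the limit of $(m'-S)/\sqrt n$.

Finally, insert (12) and (13) into (11), using the extended continuous mapping theorem. The terms $\pm\langle\vartheta_n,m'-m\rangle$ cancel, and $V(a(S))-V(\theta')\to0$ in probability. Thus

$$R\Rightarrow\big(2\langle G,\widetilde G\rangle-|\widetilde G|^2\big)-\tfrac12|\widetilde G|^2+\langle G,\widetilde G-G\rangle=\tfrac12|G|^2-\tfrac32|\widetilde G-G|^2,$$

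as claimed. ∎

## B Proofs of main results

*Proof of Proposition 5.3.* We take $U_n$ from (10).

**Step 1. Bounds on $U_n$.** Choose a ball $B_0$, centered at the origin, on which $V^*(2\,\cdot)\le1$. By (8), we have $F(m+z)\le\ell_m(\theta)+\frac12$ for $z\in B_0$. We restrict the integral defining $\Lambda$ to $m+B_0$ and apply Jensen's inequality. This gives

$$H(m)\ge\log|B_0|-\tfrac12\ell_m(\theta)-\tfrac14,$$

which is the first part of (3). The second part follows from Lemma A.5. For admissible $\varphi$,

$$\varphi(x)\le\varphi(0)+\max_{b\in\mathcal C}\langle b,x\rangle\le\varphi(0)+A^*(x)+\max\nolimits_{\mathcal C}A .$$

Hence $U_n^\varphi\ge-C_\varphi n$.

**Step 2. The one-step inequality.** From (10), (11) and the definition of $\Xi$,

$$U_n(\theta')-U_n(\theta)=R+\Xi_S(\theta',a(S))+\langle m'-S,\theta'\rangle+\langle S-m,2\theta-a(m)\rangle .$$

Let $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\ge0$, and put

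$$b=\nabla\varphi(S/n),\qquad B=nD_\varphi\big(\tfrac Sn,\tfrac mn\big)+nD_\varphi\big(\tfrac{m'}n,\tfrac Sn\big).$$

Then

$$n\varphi(m'/n)-n\varphi(m/n)=\langle b,m'-S\rangle+\langle T(\theta),S-m\rangle+B .$$

Subtracting the two identities, we arrive at

$$\begin{aligned}&U_n^\varphi(\theta')-U_n^\varphi(\theta)+V(\theta')-V(b)+B\\&\qquad=R+\Xi_S(\theta',a(S))+\Xi_S(\theta',b)+\langle S-m,\,2\theta-a(m)-T(\theta)\rangle .\end{aligned}$$

For fixed $\theta$, the left-hand side is bounded below, and $R^+$ is integrable by Lemma A.4. We take expectations, first conditionally on $S$. The points $a(S)$ and $b$ depend only on $S$, so by Lemma A.2 each $\Xi$-term contributes at most $d/r$. The last term has mean zero. This proves (4) with

$$\mathcal E_n^\varphi(\theta)=\mathbb E_\theta R+\frac{2d}r+\mathbb E_\theta V(b)-\mathbb E_\theta B .$$

Property *(i)* follows from Lemma A.4 and $B\ge0$.

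**Step 3. The limit of the error term.** Let $\vartheta_n\to\vartheta$ in $\operatorname{dom}V$. The function $V\circ\nabla\varphi$ is bounded and continuous, so $\mathbb E_{\vartheta_n}V(b)\to V(T(\vartheta))$. We apply Taylor's formula, Lemma A.5 and Fatou's lemma to the first summand of $B$, and get

$$\liminf_n\mathbb E_{\vartheta_n}B\ge\tfrac12\operatorname{div}T(\vartheta).$$

Together with Lemma A.4, this proves *(ii)* for $\vartheta\notin D$.

If $\vartheta\in D$, the same argument applies to both summands of $B$, so

$$\liminf_n\mathbb E_{\vartheta_n}B\ge\tfrac12\big(1+\tfrac1r\big)\operatorname{div}T(\vartheta)=\tfrac1\gamma\operatorname{div}T(\vartheta).$$

By Lemma A.4, the positive parts of $R$ are uniformly integrable. Lemma A.5 and Fatou's lemma then give

$$\limsup_n\mathbb E_{\vartheta_n}R+\frac{2d}r\le\frac d2-\frac{3d}{2r}+\frac{2d}r=\frac d\gamma .$$

This proves *(ii)* for $\vartheta\in D$. ∎

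*Proof of Theorem 5.1.* Proposition 5.3 with $\varphi=0$ gives

$$\mathbb E_\theta[U_n(\theta')+V(\theta')]\le U_n(\theta)+c_r,\qquad U_n\ge-c_V .$$

By induction, $\mathbb EU_n(\theta_k)$ is finite for every $k$. Summing over $k$ proves (2) with $\Delta_n(\theta_0)=U_n(\theta_0)+c_V$. The expansion of $\Delta_n$ follows from (3).

By Scheffé's lemma, the law of $S$ depends continuously on $\theta\in\Theta$ in total variation, so the chain is Feller on $\Theta$. By (2), its averaged laws are tight in $\Theta$. The Krylov–Bogolyubov argument shows that any of their limit points is a stationary law $\mu_n$. Lower semicontinuity of $V$ and (2) give $\mu_n(V)\le c_r$.

Finally, the laws of $S$ under different parameters are mutually absolutely continuous, and hence so are the transition probabilities of the chain. Doob's theorem states that a chain with this property and with a stationary law converges to that law in total variation from every initial point (Kulik and Scheutzow 2015). In particular, $\mu_n$ is unique. ∎
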